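# A local limit theorem and a total variation threshold for the quadratic deviation of density estimates

Claude

*Autonomous unpublished manuscript*

## Summary

Ghorai's central limit theorem for the quadratic deviation $T_n$ of a density estimate is strengthened to a local limit theorem for intervals of length of order $1/n$. This holds in any dimension $d$, for every integrable and square integrable weight function, every bounded density and every bounded nontrivial integration weight, provided that $n^2h^d\to\infty$ and $h^d\log n\to0$.

In this range, if the density also has finite Fisher information, the unweighted statistic is asymptotically normal in total variation for every such weight function whenever $\liminf n^3h^{2d}>0$. This threshold is sharp up to a power of $\log n$. Convergence in total variation is also proved for twice differentiable integration weights when $nh^d\to\infty$.

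## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from a density $f$ on $\mathbb R^d$. Given a weight function $W$, a bandwidth $h=h(n)$ and an integration weight $a$, put

$$f_n(x)=\frac1{nh^d}\sum_{j=1}^nW\Big(\frac{x-X_j}h\Big),\qquad T_n=nh^d\int(f_n-f)^2a\,dx. \tag{1}$$

The asymptotic normality of $T_n$ goes back to Bickel and Rosenblatt [2] and Rosenblatt [15]. Ghorai [8] replaced compact support of $W$ by a tail condition, for $d=2$, smooth $f$, $nh^2\to\infty$ and $h=o(n^{-1/5})$. Hall [11] treated smooth densities in all dimensions, with $h\to0$ and $nh^d\to\infty$. Jammalamadaka and Janson [12] gave limit theorems for pair statistics that also allow $nh^d\to0$. Later refinements include the law of the iterated logarithm of Giné and Mason [9], Berry–Esseen bounds for degenerate $U$-statistics (Döbler [6]), and an Edgeworth expansion for a related regression statistic (Fan and Linton [7]).

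This paper concerns the probabilities of very short intervals and of arbitrary Borel sets. The closest work known to me is that of Penrose and Peres [14]. They prove local limit theorems for finite range and nearest neighbour functionals, in the regimes that correspond to bounded $nh^d$. Schein [18] studies microscopic probabilities for $U$-statistics with fixed kernels. Total variation bounds were obtained by Bally and Caramellino [1] for polynomial kernels, and by Cong and Xia [4] for stabilizing functionals under a nonsingularity condition.

In (1) the interaction may have infinite range, $nh^d$ may diverge, and the interaction of two observations may have a purely discrete law. We show that a local limit theorem holds nevertheless. We also determine, up to a logarithmic factor, the bandwidths for which smoothness of $f$ alone forces convergence in total variation. Section 2 contains the statements and Section 3 the proofs.

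## 2. Main results

We use the following assumptions.

**(B1)** $W\in L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$ is real and $\int W=1$.

**(B2)** $f$ and $a$ are bounded and measurable, and $\int a^2f^2>0$.

**(B3)** $n^2h^d\to\infty$ and $h^d\log n\to0$.

The next assumption is needed only for convergence in total variation. Here $\partial$ is the weak derivative in the first coordinate.

**(B4)** $\partial\sqrt f\in L^2$, that is, $f$ has finite Fisher information in one direction, and $\partial a$ and $\partial^2a$ are bounded.

Let $\mathcal N$ be a standard normal variable and $\varphi$ its density. Write $d_{TV}(Y,Y')=\sup_B|P(Y\in B)-P(Y'\in B)|$, and set

$$\tau_n^2=\operatorname{Var}(nT_n),\qquad Z_n=\frac{nT_n-nET_n}{\tau_n},$$

$$K(z)=\int W(t)W(t+z)\,dt,\qquad \mu=K(0)\int af,\qquad \sigma^2=2\int K^2\int a^2f^2 .$$

**THEOREM 1.** *Under (B1)–(B3), $Z_n\to\mathcal N$ in distribution, and for every fixed $\ell>0$*

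$$\sup_{x\in\mathbb R}\Big|\tau_nP(x<nT_n\le x+\ell)-\ell\,\varphi\Big(\frac{x-nET_n}{\tau_n}\Big)\Big|\to0. \tag{2}$$

The conclusion has the form of Stone's theorem [20] for independent summands, but no nonlattice condition is imposed. On the scale of $Z_n$, the intervals in (2) have length $O(1/(nh^{d/2}))$. A Berry–Esseen bound of order $h^{d/2}$ determines the probabilities only of intervals that are longer by a factor exceeding $nh^d$.

**THEOREM 2.** *Under (B1)–(B4), $d_{TV}(Z_n,\mathcal N)\to0$ in each of the following cases:*

(i) *$nh^d\to\infty$;*

(ii) *$f\,\partial a$ is not zero almost everywhere;*

(iii) *$a\equiv1$ and $\liminf n^3h^{2d}>0$.*

**THEOREM 3.** *For every $d$ there are a bounded continuous $W$ satisfying (B1) and numbers $\lambda_n\asymp(\log n)^{-24d}$ with the following property. Let $a\equiv1$, let $f$ be any bounded density, and suppose that*

$$n^2h^d\to\infty,\qquad n^3h^{2d}(\log n)^{48d}\to0 .$$

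*Then there are constants $x_n$ such that the distance from $nT_n$ to $x_n+\lambda_n\mathbb Z$ is $o_P(\lambda_n)$. In particular, $d_{TV}(Z_n,\mathcal N)\to1$.*

For these bandwidths the normal approximation to $nT_n$ is therefore correct on intervals of fixed length and incorrect on intervals of length $\lambda_n/2$. Theorems 2 and 3 give an exact critical exponent.

**COROLLARY.** *Let $a\equiv1$, let $f$ be bounded with $\partial\sqrt f\in L^2$, and let $h^d=n^{-\beta}$ with $0<\beta<2$. Then $d_{TV}(Z_n,\mathcal N)\to0$ for every $W$ satisfying (B1) if and only if $\beta\le3/2$.*

*Remark.* Under the hypotheses of Theorem 1 of [8], with the derivatives of $f$ understood to be bounded on the whole plane, we have $ET_n=\mu+o(h)$ and $\tau_n\sim nh\sigma$; see Section 3.1. Thus Theorem 1 contains that result, and its centring and scaling may then be used in Theorems 1 and 2. (Formula (6) of [8] has $f$ where its proof gives $f^2$.)

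## 3. Proofs of the theorems

Throughout, $n$ is large, $c$ and $C$ are positive constants independent of $n$, and $X$ has density $f$. Put

$$v=h^d,\qquad m=nv,\qquad N=n\sqrt v,\qquad S=nT_n,\qquad \tau=\tau_n,\qquad \chi(s)=Ee^{is(S-ES)}.$$

By passing to subsequences we may assume that $m$ has a limit in $[0,\infty]$. We speak of the *sparse case* if this limit is $0$, and of the *dense case* otherwise.

We shall use McDiarmid's inequality [13]: if a real function $D$ of independent variables changes by at most $c_i$ when the $i$th variable is changed, then $P(|D-ED|\ge t)\le2\exp(-2t^2/\sum c_i^2)$.

Let $w_x(u)=W((u-x)/h)$ and $H(x,y)=v^{-1}\int w_xw_ya$. Then

$$S=\text{const}+\sum_ig(X_i)+2\sum_{i<j}H(X_i,X_j),\qquad g(x)=H(x,x)-2n\int w_xaf, \tag{3}$$

$$|H|\le C,\qquad \sup_x\int|H(x,y)|\,dy\le Cv. \tag{4}$$

Define $\bar H$ like $H$, with $w_x-Ew_X$ in place of $w_x$. Then $\bar H=H+O(v)$ uniformly, and $E\bar H(x,X)=0$. The bias $b=Ef_n-f$ is uniformly bounded and tends to zero in $L^2$. The Hoeffding decomposition is

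$$S-ES=\sum_iL(X_i)+2\sum_{i<j}\bar H(X_i,X_j), \tag{5}$$

where $L(x)$ is $\bar H(x,x)+2n\int w_xab$ minus its mean. By Young's inequality,

$$|L|\le C(1+m),\qquad EL(X)^2\le C(1+m^2\|ab\|_2^2). \tag{6}$$

Let $e_1$ be the first coordinate vector. Assumptions (B1)–(B3) are in force in the following lemmas.

**LEMMA 1.** *We have $\tau^2=nEL(X)^2+(\sigma^2+o(1))N^2$. Moreover, for each $s_0$ there are $c>0$ and a set $A$ with $\int_Af>0$ such that, for large $n$,*

$$E(1-\cos s\zeta_y(X))\ge cvs^2\qquad(y\in A,\ |s|\le s_0), \tag{7}$$

*both for $\zeta_y=2H(\cdot,y)$ and for $\zeta_y=2H(\cdot,y+he_1)-2H(\cdot,y)$.*

PROOF. At a common Lebesgue point $y$ of $a$ and $f$, the functions $a(y+h\,\cdot)$ and $f(y+h\,\cdot)$ converge locally in measure to $a(y)$ and $f(y)$. Hence

$$H(y+hz,y+hz')=\int W(t-z)W(t-z')a(y+ht)\,dt\to a(y)K(z-z').$$

Dominated convergence gives $v^{-1}EH(X_1,X_2)^2\to\sigma^2/2$, and the variance formula follows from (5).

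Suppose also that $a(y)f(y)\ne0$. Then $\zeta_y(y+hz)\to\zeta(z)$, where $\zeta$ is $2a(y)K$ or $2a(y)(K(\cdot-e_1)-K)$. This function is continuous, vanishes at infinity and is not identically zero. It therefore takes arbitrarily small nonzero values. If $0\neq s_n\to s\in[-s_0,s_0]$, Fatou's lemma gives

$$\liminf\frac{E(1-\cos s_n\zeta_y(X))}{vs_n^2}\ge f(y)\int\frac{1-\cos s\zeta(z)}{s^2}\,dz>0,$$

where the integrand means $\zeta^2/2$ if $s=0$. The same holds along subsequences. Thus for each such $y$ there is an integer $j$ such that (7) holds with $c=1/j$ for all $n\ge j$. One value of $j$ serves on a set of positive probability. ∎

**LEMMA 2.** *$Z_n\to\mathcal N$ in distribution.*

PROOF. We use the standard graph expansion of cumulants. Fix $p\ge3$ and expand the $p$th cumulant of (5) multilinearly. Consider a joint cumulant of $l$ linear terms and $r=p-l$ pair terms, involving $k$ distinct indices. Regard the pair terms as edges. The joint cumulant vanishes unless the graph is connected and each index occurs in at least two terms.

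The joint cumulant is a combination of products of moments, and each moment factorizes over connected components. In a component with $k'$ vertices and $l'$ linear terms, bound the edges outside a spanning tree by $C$. Hölder's inequality reduces the estimate to the case in which all linear terms sit at one vertex. Integrating out the leaves by (4) then gives the bound $Cv^{k'-1}E|L|^{l'}$.

The trees of all the components together connect the $k$ vertices, so they have at least $k-1$ edges. Each product of moments is therefore at most $Cv^{k-1}E|L|^l$. Summing over the indices, each of the finitely many patterns contributes at most $Cnm^{k-1}E|L|^l$.

If $l\ge2$, use $k-1\le r$ and $nE|L|^l\le C(1+m)^{l-2}\tau^2$. If $l\le1$, then $2\le k\le r$, and $nm^{k-1}=N^2m^{k-2}\le C\tau^2(1+m)^{r-2}$. In both cases the contribution is at most $C\tau^2(1+m)^{p-2}$. Since $(1+m)/\tau\le C(N^{-1}+\sqrt v)\to0$, every cumulant of $Z_n$ of order $p\ge3$ tends to zero. ∎

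The next lemma starts from the symmetrization inequality of Götze [10].

**LEMMA 3.** *In the dense case, for each $s_0$ there are $c$ and $C$ such that, for $|s|\le s_0$ and every real measurable $g^*$,*

$$\Big|E\exp\Big\{is\Big(S+\sum_jg^*(X_j)\Big)\Big\}\Big|\le e^{-cN^2s^2}+Ce^{-c/v}.$$

PROOF. Enlarge $s_0$ so that $s_0\ge4/\sqrt m$. Let $k=\lfloor n/2\rfloor$, let $X_1',\dots,X_k'$ be a further independent sample, and put

$$G(y)=2\sum_{j\le k}\{H(X_j,y)-H(X_j',y)\}.$$

Condition on $X_{k+1},\dots,X_n$ and apply the Cauchy–Schwarz inequality. Integrating over these variables then shows that the square of the quantity to be estimated is at most $E|\int e^{isG}f|^{n-k}$. Set

$$D(s)=\int\big[1-\cos s\{G(y+he_1)-G(y)\}\big]\min\{f(y),f(y+he_1)\}\,dy .$$

For a suitable $\theta$ we have $1-|\int e^{isG}f|=\int(1-\cos(sG-\theta))f$. This is at least $D(s)/4$, because

$$1-\cos(x-y)\le2(1-\cos x)+2(1-\cos y). \tag{8}$$

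It is therefore enough to estimate $E\exp(-nD(s)/8)$.

First let $2/\sqrt m\le|s|\le s_0$. With the second choice of $\zeta_y$ in Lemma 1,

$$G(y+he_1)-G(y)=\sum_{j\le k}\{\zeta_y(X_j)-\zeta_y(X_j')\}.$$

For $y\in A$, (4) and (7) give

$$|Ee^{is\zeta_y(X)}|^2=1-2E(1-\cos s\zeta_y(X))+|Ee^{is\zeta_y(X)}-1|^2\le e^{-cvs^2}.$$

Put $k'=\lceil1/(vs^2)\rceil\le k$ and condition on the pairs $(X_j,X'_j)$ with $j>k'$. For $y\in A$, the cosine in $D(s)$ has conditional mean at most $e^{-c}$. Hence the conditional mean of $D(s)$ is at least a constant $2c_1>0$. By (4), changing one pair changes $D(s)$ by at most $C|s|v$. Since $k's^2v^2\le2v$, McDiarmid's inequality gives $P(D(s)<c_1)\le2e^{-c/v}$.

If $0<|s|<2/\sqrt m$, choose an integer $j$ with $2/\sqrt m\le j|s|\le4/\sqrt m$. Then $D(s)\ge j^{-2}D(js)\ge cms^2$, except with probability $2e^{-c/v}$. As $nm=N^2$ and $n\ge c/v$, the lemma follows. ∎

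In the sparse case we use the Mayer expansion of statistical mechanics. Define

$$\varepsilon(s)=\sup_xE|e^{2isH(x,X)}-1|,$$

$$\Delta(s)=n\big(1-|Ee^{isg(X)}|^2\big)+n^2E\big(1-\cos2sH(X_1,X_2)\big).$$

**LEMMA 4.** *If $n\varepsilon(s)\le1/6$, then, with an absolute constant $C$,*

$$|\chi(s)|\le C\exp\{-\Delta(s)/8+Cn^3\varepsilon(s)^2\}.$$

PROOF. Write $\varepsilon=\varepsilon(s)$ and $u_{jl}=e^{2isH(X_j,X_l)}-1$. Let

$$A_k=E\prod_{j\le k}e^{isg(X_j)}\prod_{j<l\le k}(1+u_{jl}),$$

so that $|\chi(s)|=|A_n|$. Define $\beta_k$ in the same way, with the last product replaced by $\sum_\Gamma\prod_{jl\in\Gamma}u_{jl}$, where $\Gamma$ runs over the connected graphs on $\{1,\dots,k\}$. Splitting graphs into components gives

$$\sum_{k\ge0}A_k\frac{z^k}{k!}=\exp\sum_{k\ge1}\beta_k\frac{z^k}{k!}. \tag{9}$$

O. Penrose's tree-graph inequality (see Sokal [19, Section 4]) states that if all $|1+u_{jl}|\le1$, then $|\sum_\Gamma\prod u_{jl}|$ is at most the sum of $\prod|u_{jl}|$ over spanning trees. Hence $|\beta_k|\le k^{k-2}\varepsilon^{k-1}$. Thus (9) converges for $|z|\le n$, and there the terms with $k\ge3$ contribute at most $Cn^3\varepsilon^2$ to the exponent.

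Take $z=ne^{i\theta}$ and put $r^2=E|e^{i(sg(X)+\theta)}-1|^2$. Then $\operatorname{Re}\beta_1z=n-nr^2/2$, and

$$\operatorname{Re}\beta_2z^2/2\le-\tfrac12n^2E(1-\cos2sH(X_1,X_2))+n^2r\varepsilon .$$

Here $n^2r\varepsilon\le nr^2/4+n^3\varepsilon^2$. Writing $Ee^{isg(X)}=\rho e^{i\theta_0}$ with $\rho\geq 0$, we also have

$$r^2/2=1-\rho\cos(\theta+\theta_0)\ge\tfrac14(1-\rho^2)+\tfrac14(1-\cos(\theta+\theta_0)).$$

Cauchy's formula now gives

$$|A_n|\le\frac{n!\,e^n}{n^n}\,e^{-\Delta(s)/8+Cn^3\varepsilon^2}\,\frac1{2\pi}\int_{-\pi}^{\pi}e^{-n(1-\cos\theta)/8}\,d\theta .$$

The first factor is $O(\sqrt n)$ and the integral is $O(1/\sqrt n)$. ∎

### 3.1. *Proof of Theorem 1*

We show that for every $s_0$

$$\tau\int_{|s|\le s_0}|\chi(s)-e^{-\tau^2s^2/2}|\,ds\to0. \tag{10}$$

By Lemma 2 it is enough to prove that

$$\lim_{M\to\infty}\limsup_n\ \tau\int_{M/\tau\le|s|\le s_0}|\chi(s)|\,ds=0. \tag{11}$$

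*The sparse case.* Here $g$ is uniformly bounded. By (3) and (4), $L$ differs from $g$ by a constant plus $O(m)$. Hence $\tau^2\le C(n\operatorname{Var}g(X)+N^2)$. Together with (7), this shows that for some fixed $\eta>0$

$$\Delta(s)\ge c\tau^2s^2\quad(|s|\le\eta),\qquad \Delta(s)\ge cN^2s^2\quad(|s|\le s_0). \tag{12}$$

The first term of $\Delta(s)$ equals $nE[1-\cos s\{g(X_1)-g(X_2)\}]$, so (8) gives $\Delta(s-s')\le2\Delta(s)+2\Delta(s')$. Within any interval of length $\eta$, the set $\{\Delta\le u\}$ therefore has diameter at most $C\sqrt u/\tau$. Integrating over $u$, we obtain

$$\sup_{x\in\mathbb R}\ \tau\int_x^{x+1}e^{-\Delta(s)/32}\,ds\le C. \tag{13}$$

For $|s|\le s_0$ we have $n\varepsilon(s)\le Cm|s|\to0$ and $n^3\varepsilon(s)^2\le CmN^2s^2$. Lemma 4 and (12) give $|\chi(s)|\le Ce^{-\Delta(s)/16}$. This is at most $Ce^{-c\tau^2s^2}$ for $|s|\le\eta$, and at most $Ce^{-cN^2}e^{-\Delta(s)/32}$ for $\eta\le|s|\le s_0$. Now (11) follows from (13).

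*The dense case.* By (6) and (B3), $\tau e^{-c/v}\to0$ for every $c>0$. If $R=\tau/N$ is bounded, Lemma 3 proves (11). We may therefore suppose that $R\to\infty$. Then $EL^2\sim R^2m$, and $R^2\le Cm$ by (6).

Put $t=\tau s$ and $t_1=C_1R\sqrt{\log R}$, so that $t_1=o(\sqrt n)$ by (B3). If $C_1$ is large, Lemma 3 shows that the range $|t|\ge t_1$ contributes $o(1)$ to (11).

Let $1\le|t|\le t_1$. Then $|s|\,\|L\|_\infty\le C\sqrt{v\log n}\to0$, so $e^{isL(X)}$ has standard deviation at least $\frac12|s|(EL^2)^{1/2}$. Take $k=\lceil n|t|^{-3/2}\rceil$ and condition on the $X_j$ with $j>k$. Up to a term depending only on these variables, (5) equals

$$\sum_{j\le k}(L+G_1)(X_j)+Q,\qquad G_1=2\sum_{j>k}\bar H(\cdot,X_j),\qquad EQ^2\le Ck^2v.$$

Since $E\int G_1^2f\le Cm$, we have $\int G_1^2f\le EL^2/16$ except with probability $CR^{-2}$. In that event the triangle inequality for standard deviations gives

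$$1-\Big|\int e^{is(L+G_1)}f\Big|^2\ge s^2EL^2/16.$$

Removing $Q$ changes the characteristic function by at most $|s|E|Q|$. Consequently

$$|\chi(t/\tau)|\le e^{-c|t|^{1/2}}+CR^{-2}+CR^{-1}|t|^{-1/2}.$$

The integrals of the last two terms over $1\le|t|\le t_1$ tend to zero. This proves (11), and hence (10).

*Passage to intervals.* Let $F$ be continuous and integrable, with compactly supported Fourier transform. By Fourier inversion and (10),

$$\tau EF(S-x)=\varphi\Big(\frac{x-ES}\tau\Big)\int F+o(1)$$

uniformly in $x$. The indicator of $(0,\ell]$ lies between two such functions whose integrals are arbitrarily close to $\ell$, for example the Beurling–Selberg functions. This proves (2). ∎

To verify the Remark, note that

$$ET_n=\iint W^2(t)f(x-ht)a(x)\,dt\,dx-v\int(Ef_n)^2a+m\int b^2a.$$

In [8], $d=2$, $a$ is integrable, and $W$ is bounded and even with finite second moments. Taylor's formula gives $\|b\|_\infty=O(h^2)$ and $ET_n=\mu+O(h^2+nh^6)=\mu+o(h)$. By (6), $nEL^2/N^2=O(m^{-1}+nh^6)\to0$. Lemma 1 then gives $\tau\sim nh\sigma$.

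### 3.2. *Proof of Theorem 2*

Put $\rho_n=m$ in the sparse case of (iii), and $\rho_n=1$ otherwise. We control the law of $S$ at scale $\rho_n$ and above by its characteristic function. Below that scale we translate the whole sample, which requires no derivative of $W$.

**LEMMA 5.** *Under the assumptions of Theorem 2, (10) holds with $\Lambda/\rho_n$ in place of $s_0$, for each fixed $\Lambda$.*

PROOF. Only the sparse case of (iii) needs an argument. There $H(x,y)=K((x-y)/h)$ and $g=K(0)-2m\tilde f$, where $\tilde f(x)=\int W(t)f(x+ht)\,dt$. The functions $\tilde f$ are uniformly bounded and converge to $f$ in $L^2$.

On almost every line parallel to $e_1$, $f$ is continuous and vanishes at infinity. On any such line where it is not identically zero, it takes every sufficiently small positive value. By continuity and Fubini's theorem, $f(X)$ is not concentrated on a translate of a lattice. It follows that

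$$1-|Ee^{iu\tilde f(X)}|^2\ge c_\Lambda u^2\qquad(|u|\le2\Lambda).$$

Indeed, near zero this follows from boundedness and convergence of the variances, and elsewhere from locally uniform convergence of the characteristic functions. Thus $\Delta(s)\ge c_\Lambda nm^2s^2$ for $|s|\le\Lambda/m$.

On the other hand, for $|s|\ge s_0$,

$$n\varepsilon(s)\le Cm|s|\int\min\{s_0^{-1},|K(z)|\}\,dz ,$$

and the integral tends to zero as $s_0\to\infty$. If $s_0$ is large in terms of $\Lambda$, Lemma 4 therefore applies for $s_0\le|s|\le\Lambda/m$ and gives $|\chi(s)|\le Ce^{-\Delta(s)/16}$. Since $nm^2=n^3h^{2d}$ is bounded away from zero, (13) yields

$$\tau\int_{s_0\le|s|\le\Lambda/m}|\chi(s)|\,ds\le C\sum_{j\ge\lfloor s_0\rfloor}e^{-c'_\Lambda j^2}.$$

Combine this with (10), and let $s_0\to\infty$. ∎

The next proof is in the spirit of the stratification method of Davydov, Lifshits and Smorodina [5].

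**LEMMA 6.** *Under the assumptions of Theorem 2, $d_{TV}(S+\delta_n,S)\to0$ whenever $\delta_n=o(\rho_n)$.*

PROOF. By (B4), $\partial f\in L^1\cap L^2$. Put $q=a\,\partial f$. We first note two facts.

* *If $q=0$, then $f\partial a\ne0$.* Otherwise the integrable function $af$ would be constant along almost every line parallel to $e_1$, and hence zero.
* *If $q\ne0$, then $q(X)$ is nondegenerate.* Since $\partial f=0$ a.e. on $\{f=0\}$, the alternative is that $a\,\partial f$ equals a nonzero constant on $\{f>0\}$. On a typical line, $\partial f$ takes both signs in each component of $\{f>0\}$. The Lipschitz function $a$ then vanishes at an interior point $x_0$, and $|\partial f|\ge c/|x-x_0|$ near that point. This contradicts integrability.

For a function $u$, write $u^\theta=u(\cdot+\theta e_1)$. The statistic computed from the observations $X_j+\theta e_1$ is

$$S(\theta)=N^2\int(f_n-f^\theta)^2a^\theta .$$

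The Hellinger bound for product measures gives

$$d_{TV}(S(\theta),S)\le\sqrt n\,\|\sqrt{f^\theta}-\sqrt f\|_2\le C\sqrt n\,|\theta|. \tag{14}$$

The function $S(\theta)$ is continuously differentiable, with

$$S'(\theta)=N^2\int(f_n-f^\theta)^2(\partial a)^\theta-2N^2\int(f_n-f^\theta)q^\theta. \tag{15}$$

Between $0$ and $\theta$, the first integral changes by at most $C|\theta|(1+\|f_n\|_2^2)$, and $E\|f_n\|_2^2\le C(1+1/m)$. The second changes by $\int f_n(q^\theta-q)$. This has mean $O(|\theta|)$, because $\|\partial Ef_n\|_2\le C$, and its standard deviation is at most $Cn^{-1/2}\|q^\theta-q\|_2$. Hence

$$E|S'(\theta)-S'(0)|\le C(N^2+n)|\theta|+Cm\sqrt n\,\|q^\theta-q\|_2, \tag{16}$$

and the term $n|\theta|$ is absent if $a\equiv1$.

We next choose $B_n\ge c\rho_n\sqrt n$ such that

$$\lim_{\eta\to0}\limsup_nP(|S'(0)|\le\eta B_n)=0. \tag{17}$$

Suppose first that $a\equiv1$, or that $m\to\infty$ and $q\ne0$. Take $B_n=m\sqrt n$. The first term of $S'(0)$ is either zero or, by (5) and (6) with $\partial a$ in place of $a$, has variance $O(N^2+n+nm^2\|b\|_2^2)=o(B_n^2)$. The centred second term is $-2m\sum_j\{q(X_j)-Eq(X)\}+o_P(B_n)$. The classical central limit theorem gives (17).

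In all remaining cases $f\partial a\ne0$, and either $q=0$ or $m$ is bounded. Take $B_n=(N^2+n)^{1/2}$. In the dense case $B_n\asymp N$, and Lemma 3 applies to $S'(0)$ with $\partial a$ in place of $a$. Esseen's concentration inequality gives

$$P(|S'(0)|\le\eta N)\le C\eta N\int_{|s|\le1/(\eta N)}|Ee^{isS'(0)}|\,ds\le C\eta+o(1).$$

In the sparse case $B_n\sim\sqrt n$, and (3)–(5) give

$$S'(0)-ES'(0)=K(0)\sum_j\{\partial a(X_j)-E\partial a(X)\}+o_P(\sqrt n),$$

with $ES'(0)=nK(0)E\partial a(X)+o(n)$. The variable $\partial a(X)$ is either nondegenerate or a nonzero constant, and (17) holds in both events.

Now choose $\theta_n>0$ with $\delta_n=o(\theta_nB_n)$ and $\theta_nB_n=o(\rho_n)$. Then $\sqrt n\,\theta_n\to0$. In each of the cases above, the right side of (16) is $o(B_n)$ uniformly for $0\le\theta\le\theta_n$.

For continuous $F:\mathbb R\to[0,1]$ put $\Psi(x)=\int_x^{x+\delta_n}F$. Then $|\Psi|\le|\delta_n|$ and $|\Psi'|\le1$. Since $S'(\theta)\Psi'(S(\theta))$ is the derivative of $\Psi(S(\theta))$,

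$$\Big|S'(0)\int_0^{\theta_n}\Psi'(S(\theta))\,d\theta\Big|\le2|\delta_n|+\int_0^{\theta_n}|S'(\theta)-S'(0)|\,d\theta .$$

Divide by $\theta_n|S'(0)|$ on the event $|S'(0)|>\eta B_n$, take expectations, and use (14). Uniformly in $F$,

$$|EF(S+\delta_n)-EF(S)|=|E\Psi'(S)|\le P(|S'(0)|\le\eta B_n)+o(1).$$

The lemma follows from (17). ∎

To complete the proof, choose $\Lambda_n\to\infty$ so slowly that Lemma 5 remains true with $\Lambda=\Lambda_n$, and put $\delta_n=\rho_n/\Lambda_n$. Let $U$ be independent of the sample, with characteristic function supported in $[-1,1]$. By Lemma 5 and Fourier inversion, the density of $Z_n+\delta_nU/\tau$ converges uniformly to $\varphi$. By Scheffé's lemma it converges in $L^1$. Finally, Lemma 6 and dominated convergence give $d_{TV}(S+\delta_nU,S)\to0$. This proves Theorem 2. ∎

### 3.3. *Proof of Theorem 3*

We construct a weight function on the line whose autocorrelation is a Cantor-type staircase. Step 1 follows Salem's idea [16] of obtaining Fourier decay by randomizing a Cantor measure. Step 3 uses the argument of Salem and Zygmund [17] for random trigonometric series. Write $\hat u(\xi)=\int e^{i\xi x}u(x)\,dx$.

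*Step 1: a thin measure.* Let $r_k=\exp(-2^{k/20})$. Attach to the finite binary words $w$ independent variables $U_w$, uniform on $[0,1]$. Let $\nu$ be the image of fair coin-tossing measure under

$$(w_1,w_2,\dots)\mapsto1+\sum_{k\ge1}r_kU_{w_1\dots w_k}.$$

This measure is supported in $[1,C]$. For each $k$ it is a sum of $2^k$ measures of mass $2^{-k}$, each carried by an interval of length $Cr_k$. Consequently

$$V(x):=\nu((|x|,\infty))\in2^{-k}\mathbb Z\quad\text{outside a set of measure }C2^kr_k. \tag{18}$$

For large $\xi$, let $k$ be the largest integer with $r_{k+1}\ge\xi^{-1/2}$, so that $2^k\asymp(\log\xi)^{20}$. Condition on the variables of the first $k$ levels. The conditional mean of $\hat\nu(\xi)$ has modulus at most $2/(\xi r_{k+1})\le2\xi^{-1/2}$. A variable of level $j$ changes $\hat\nu(\xi)$ by at most $2^{1-j}$. McDiarmid's inequality, applied to the real and imaginary parts, gives

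$$P\big(|\hat\nu(\xi)|>(\log\xi)^{-9}\big)\le4\exp(-c\log^2\xi).$$

Apply the Borel–Cantelli lemma at the points $\xi=\sqrt j$, $j\in\mathbb N$, and use the Lipschitz continuity of $\hat\nu$. We may thus fix a realization with

$$|\hat\nu(\xi)|\le C(\log(2+|\xi|))^{-9}.$$

In particular $\nu$ has no atoms, and $V$ is continuous.

*Step 2: a positive definite staircase.* Put $\gamma(t)=\int\sin(e^ty)\,\nu(dy)$. This function is continuous, is $O((1+|t|)^{-9})$, and is positive on some half-line $(-\infty,T_0]$. For $T\ge T_0$,

$$\int_{-\infty}^T\gamma(t)\,dt=\int\Big(\int_0^{e^Ty}\frac{\sin u}u\,du\Big)\nu(dy)\in[c,C]. \tag{19}$$

For $0<\eta<1$ let $\omega(u)=(1+\eta u)^{-4}$. Obtain $c_j$ by rounding $\eta\,\omega(j\eta)$ up to a multiple of the largest power of $2$ not exceeding $\eta^2\omega(j\eta)$. Define

$$K_0(x)=\sum_{j\ge0}c_jV(e^{j\eta}x).$$

Then $K_0$ is even, continuous and compactly supported, and

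$$\hat K_0(e^T)=2e^{-T}\sum_{j\ge0}c_j\gamma(T-j\eta).$$

For $T\le T_0$ every term is positive. Let $T_+=\max(T,0)$. The ratio $c_j/(\eta\,\omega(T_+))$ is at most $2(1+|T-j\eta|)^4$. It tends to $1$ as $\eta\to0$, uniformly when $|T-j\eta|$ is bounded. By the decay of $\gamma$, the Riemann sums $\omega(T_+)^{-1}\sum_jc_j\gamma(T-j\eta)$ therefore converge to (19), uniformly in $T\ge T_0$. Fixing a small $\eta$, we obtain

$$\hat K_0>0\ \text{ everywhere},\qquad \hat K_0(\xi)\le C|\xi|^{-1}(\log|\xi|)^{-4}\quad(|\xi|\ge2). \tag{20}$$

If $|x|\ge n^{-3}$, only indices $j\le C\log n$ contribute to $K_0(x)$. The corresponding $c_j$ have a common dyadic denominator of order $(\log n)^4$. Apply (18) with the least $k$ for which $r_k\le n^{-4}$, so that $2^k\asymp(\log n)^{20}$. This yields numbers $\kappa_n\asymp(\log n)^{-24}$ such that

$$K_0(x)\in\kappa_n\mathbb Z\quad\text{outside a set of measure }O(n^{-3}). \tag{21}$$

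*Step 3: a bounded root.* By the theorem of Boas and Kac [3], the Fourier transform of a continuous, compactly supported, positive definite function on $\mathbb R$ equals $|\hat u|^2$ for some compactly supported $u\in L^2$. Hence $\hat K_0^{1/2}$ is bounded and Lipschitz, and belongs to the Sobolev space $H^1$.

Let $\Phi$ be the odd function that on $[0,\infty)$ linearly interpolates a random walk started at $0$, with steps uniform on $[0,2\pi]$. Define $W_0$ by

$$\hat W_0=(\hat K_0/\hat K_0(0))^{1/2}e^{i\Phi}.$$

Then $W_0$ is real, and $W_0\in L^1\cap L^2$ because $\hat W_0\in H^1$. Its integral is $1$ and its autocorrelation is $K_0/\hat K_0(0)$.

For $j\ge1$ put $I_j(x)=\int_{2^j}^{2^{j+1}}\hat W_0(\xi)e^{-ix\xi}\,d\xi$. The values $\Phi(k)$ modulo $2\pi$, $k\ge1$, are independent and uniform. The contributions of the intervals $[k,k+1]$ to $I_j(x)$ are therefore centred, and those with $k$ of a given parity are independent. By (20) and Hoeffding's inequality,

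$$P(|I_j(x)|>t)\le C\exp(-cj^4t^2).$$

Also $|I_j'|\le C4^j$, and integration by parts gives $|I_j(x)|\le C2^j/|x|$. A union bound over a net of mesh $8^{-j}$ in $[-4^j,4^j]$ gives $E\|I_j\|_\infty\le Cj^{-3/2}$. This is summable, so $W_0$ is almost surely bounded and continuous. Fix such a realization.

*Step 4: conclusion.* Take $W(x)=\prod_{l=1}^dW_0(x^{(l)})$ and $\lambda_n=(\kappa_n/\hat K_0(0))^d$. By (21) and the compact support of $K_0$, we have $K\in\lambda_n\mathbb Z$ outside a subset of $\mathbb R^d$ of measure $O(n^{-3})$. The vectors $(X_i-X_j)/h$ have uniformly bounded densities. Hence, with probability $1-O(1/n)$, the pair sum in (3) belongs to $\lambda_n\mathbb Z$.

Since $g=K(0)-2m\tilde f$, the linear sum in (3) has standard deviation $O(m\sqrt n)=o(\lambda_n)$. This proves the first assertion.

For fixed $0<\eta<1/2$, the set of points within $\eta\lambda_n$ of $x_n+\lambda_n\mathbb Z$ thus contains $S$ with probability tending to $1$. Under a normal law with variance $\tau^2\to\infty$, its probability tends to $2\eta$. Letting $\eta\to0$ gives $d_{TV}(Z_n,\mathcal N)\to1$. ∎

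## 4. Concluding remarks

With exact centring and scaling, the tail, symmetry, moment and smoothness conditions of [8] are unnecessary even for the local form of the limit theorem. For $a\equiv1$ the condition $n^2h^d\to\infty$ cannot be dropped from Theorem 1. If $N$ is bounded along a subsequence, so is $\tau$, and (2) fails for large $\ell$.

The exponent $3/2$ appears because the linear part of $nT_n$ has standard deviation of order $n^{3/2}h^d$ when $a\equiv1$ and $nh^d\to0$. For an irregular weight function, this part has to fill the gaps left by the pair terms.

Two questions are left open. One is whether $h^d\log n\to0$ can be relaxed to $h\to0$. The other is the exact logarithmic factor between Theorems 2(iii) and 3; the exponent $48d$ has not been optimized.
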